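# Exponentiated Utilities as Entropy Cuts for Influence Diagrams

Claude

*Autonomous unpublished manuscript*

## Abstract

Influence diagrams (IDs) describe sequential decisions under uncertainty, and upper bounds on their maximum expected utility (MEU) are commonly computed from small clusters of variables. Lee, Marinescu, and Dechter obtain such bounds by exponentiating the utilities, a lossy step taken to make variational inference applicable. We ask whether this step can certify anything that other bounds cannot. Once the unit of utility is optimized, exponentiation is equivalent to adding one global entropy inequality to the local polytope. In a topological ordering, this inequality follows from local linear constraints. With hidden variables it can be exponentially stronger. We give IDs on which clusters of four variables yield the MEU up to an exponentially small error, while local linear bounds and polynomial substitutes for the exponential remain vacuous up to linear cluster size and degree. Finally, we derive further inequalities from orderings that violate the information constraints. They yield a convex bound within a constant factor of the MEU on a class of IDs with unbounded width and horizon, where the earlier bounds have an unbounded gap.

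## Introduction

Influence diagrams (Howard and Matheson 1981) represent a decision maker (DM) who acts on partial information about a Bayesian network. Exact algorithms for the MEU are exponential in a constrained induced width (Jensen, Jensen, and Dittmer 1994), so much work concerns upper bounds. One approach reveals extra information to the DM (Yuan, Wu, and Hansen 2010), possibly against a penalty (Brown, Smith, and Sun 2010). A second translates the problem into mixed sum and max inference (Liu and Ihler 2012; Mauá 2016). A third decomposes the ID directly (Lee, Ihler, and Dechter 2018; Lee et al. 2019) or relaxes it to a linear program (Parmentier et al. 2020).

Lee, Marinescu, and Dechter (2021) apply the inequality $\mathbb E[U]\le\ln\mathbb E[e^U]$ within each submodel and bound the right side by generalized dual decomposition (GDD) (Ping, Liu, and Ihler 2015). They report gains of many orders of magnitude on partially observable benchmarks. Lázaro-Gredilla et al. (2024) study exponentiated utilities in factored Markov decision processes (MDPs). They show that their concave bound becomes a local linear program in the risk-neutral limit, and that summing over actions instead of maximizing gives an upper bound. These results leave open whether exponentiation is ever more than a device for obtaining a product form.

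Another line of research bounds the advantage of an informed choice by the information behind it, as in gambling (Kelly 1956) and adaptive data analysis (Russo and Zou 2016; Asadi, Abbe, and Verdú 2018). We show that exponentiated decomposition bounds carry out such arguments automatically. Our lower bounds use sparse parity checks, a familiar source of gaps for convex hierarchies (Schoenebeck 2008).

**Contribution:** We identify the optimized exponentiated bound with an *entropy cut* (Theorem 1). We show that exponentiation is worth at most $\kappa$ extra variables per cluster, where $\kappa$ is the in-degree after reversing arcs into the elimination order (Theorem 2). This is tight up to a constant factor: clusters of size four can beat clusters of linear size by any constant ratio (Theorem 3). We then combine cuts from several orderings and prove an approximation guarantee independent of the width and the horizon (Theorem 4). To our knowledge, neither such a separation nor such a guarantee was known for decomposition bounds on IDs.

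## Background

### Graphical Models

All domains are finite, and logarithms and entropies are in base 2. An *ordering* $\prec$ is a total order on the variables, which are eliminated from last to first. For a set $C$, we write $C_{\prec V}$ for its members that precede $V$. The powered sum is $\sum_V^{w}f=(\sum_V f^{1/w})^w$, with $w=0$ meaning maximization. Nested powered sums over $C$ satisfy

$$\log\sum_C^{\mathbf w}2^{\theta}=\max_b\Big\{\mathbb E_b[\theta]+\sum_{V\in C}w_V H_b(V\mid C_{\prec V})\Big\},\tag{1}$$

where $b$ ranges over distributions on $C$ (Liu and Ihler 2011; Ping, Liu, and Ihler 2015).

Consider a product of nonnegative functions in which each variable is either summed ($w_V=1$) or maximized ($w_V=0$). A *cluster family* $\mathcal C$ is a collection of sets such that every variable and every scope lies in one of them. Assign each function to a cluster containing its scope, and let $\theta_C$ be the logarithm of the product assigned to $C$. GDD bounds the logarithm of the inference task by

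$$\sum_{C\in\mathcal C}\log\sum_C^{\mathbf w^C}2^{\theta_C+\sum_{C'}\delta_{CC'}}.\tag{2}$$

Here $w_V^C\ge0$ and $\sum_{C\ni V}w_V^C=w_V$. The cost shifts $\delta_{CC'}=-\delta_{C'C}$ are real functions on $C\cap C'$.

### Influence Diagrams

An ID has chance variables $\mathbf X$ and decision variables $\mathbf D$ arranged in a DAG. We write $P=\prod_{X\in\mathbf X}P_X(X\mid\mathrm{pa}(X))$ and $U=\sum_kU_k$ for the product of its probability functions and the sum of its utility functions. Only these functions define scopes; informational arcs do not.

A *strategy* makes each decision a function of its parents. It induces a distribution that equals $P$ on its support. A distribution is *attainable* if it is a mixture of such distributions, and the MEU is the largest expectation of $U$ under an attainable distribution. These definitions include limited memory IDs. Under perfect recall there is a *temporal ordering*, in which the parents of each decision precede it and include all earlier chance variables.

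## Entropy Cuts

### Optimizing the Unit of Utility

The value of an exponentiated bound depends on the unit in which utility is measured, so we optimize over that unit. We also allow arbitrary orderings.

**Definition 1 (Exponentiated Bound).** *A decision is* informed *in $\prec$ if its parents precede it, and $\prec$ is* constrained *if all decisions are informed. Informed decisions are maximized, and all other variables are summed. For a unit $\tau>0$, apply (2) to $P\cdot2^{U/\tau}$ and multiply by $\tau$. The infimum over units, weights, and cost shifts is $\mathrm{EXP}(\mathcal C,\prec)$.*

Let $\mathbb L$ be the set of families $b=(b_C)_{C\in\mathcal C}$ of distributions that agree on intersections and vanish wherever an assigned probability function does. Define

$$h_\prec(b)=\sum_{X\in\mathbf X}\mathbb E_b[\log P_X]+\sum_{V\text{ summed}}\ \min_{C\ni V}H_b(V\mid C_{\prec V}).\tag{3}$$

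This function is concave because conditional entropy is concave. We call $h_\prec(b)\ge0$ the *entropy cut* of $\prec$.

**Lemma 1 (Validity).** *The marginals of an attainable distribution satisfy the entropy cut of every ordering.*

*Proof.* By concavity, it suffices to consider the distribution $\mu$ of one strategy. Then $H(\mu)=-\mathbb E_\mu[\log P]$. Expand $H(\mu)$ by the chain rule along $\prec$. An informed decision contributes zero. Every other variable contributes at most its term in (3), since conditioning reduces entropy. □

**Theorem 1.** *For every ID, cluster family, and ordering,*

$$\mathrm{MEU}\le\mathrm{EXP}(\mathcal C,\prec)=\max\{\mathbb E_b[U]:b\in\mathbb L,\ h_\prec(b)\ge0\}.$$

*Proof.* Put $v=\tau w$ and $\epsilon=\tau\delta$. Let $P_C$ and $U_C$ collect the functions assigned to $C$. By (1), the bound for fixed parameters is the maximum of

$$\sum_C\Big(\mathbb E_{b_C}\Big[U_C+\tau\log P_C+\sum_{C'}\epsilon_{CC'}\Big]+\sum_{V\in C}v_V^CH_{b_C}(V\mid C_{\prec V})\Big)$$

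over unrelated distributions $b_C$ supported on $\{P_C>0\}$. This expression is concave and continuous in $b$, which ranges over a compact convex set. It is affine in $(\tau,v,\epsilon)$, which ranges over a convex set. We may therefore exchange the infimum and the maximum (Sion 1958).

For fixed $b$, the infimum over $\epsilon$ is $-\infty$ unless $b\in\mathbb L$. For $b\in\mathbb L$, minimizing over $v$ gives $\mathbb E_b[U]+\tau h_\prec(b)$. The infimum over $\tau>0$ is then $\mathbb E_b[U]$ if the cut holds, and $-\infty$ otherwise. This proves the equality, and Lemma 1 gives the inequality. □

For a fixed unit, the argument is the known GDD duality (Ping, Liu, and Ihler 2015). Optimizing the unit makes it the Lagrange multiplier of the cut.

We write $\mathrm{EXP}_i(\prec)$ when $\mathcal C$ consists of all sets of at most $i$ variables. By Theorem 1, no family of clusters of that size gives a smaller bound.

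### Comparison with Local Bounds

We compare against an idealized bound that knows exactly what the DM can achieve on every small set of variables.

**Definition 2 (Local Bound).** *A joint distribution supported on $\{P>0\}$ is* $r$-locally attainable *if each of its marginals on at most $r$ variables is a marginal of some attainable distribution. $\mathrm{LOC}_r$ is the largest expectation of $U$ under such a distribution.*

**Proposition 1.** *Both of the following upper bounds are at least $\mathrm{LOC}_r$.*

1. *The value of a relaxation built from linear constraints on marginals, each valid for all strategies and involving at most $r$ variables, together with any constraints that hold for all distributions on $\{P>0\}$.*
2. *Any $c$ such that $U\le c+\sum_\alpha g_\alpha$ on $\{P>0\}$, where each $g_\alpha$ involves at most $r$ variables and has nonpositive expectation under every strategy.*

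*Proof.* An $r$-locally attainable distribution satisfies every constraint in item 1. It also satisfies $\mathbb E[g_\alpha]\le0$ for each term in item 2. □

Item 1 covers local linear programs, even with semidefinite moment constraints of arbitrary degree added. Item 2 covers splitting $U$ into $r$-variable terms and bounding the MEU of each term separately, even exactly.

**Definition 3 (Reversal Degree).** *The* reversal degree *of $\prec$ is the least $\kappa$ such that $P=\prod_{X\in\mathbf X}\tilde P_X(X\mid T_X)$ for conditional distributions $\tilde P_X$, where each $T_X$ consists of at most $\kappa$ variables preceding $X$.*

**Theorem 2.** *If $\prec$ is constrained and has finite reversal degree $\kappa$, then $\mathrm{EXP}_i(\prec)\ge\mathrm{LOC}_{i+\kappa}$.*

*Proof.* Any strategy, together with the $\tilde P_X$, forms a Bayesian network along $\prec$. Hence, under every attainable distribution, $X$ has conditional law $\tilde P_X$ given its predecessors.

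Let $\mu$ be $(i+\kappa)$-locally attainable, and let $C$ be a cluster containing $X$. The set $C\cup T_X$ has at most $i+\kappa$ members, so

$$H_\mu(X\mid C_{\prec X})\ge H_\mu(X\mid C_{\prec X}\cup T_X)=-\mathbb E_\mu[\log\tilde P_X].$$

Minimizing over $C$ and summing over $X$ gives $h_\prec(\mu)\ge0$. Now apply Theorem 1. □

For a topological ordering, such as the natural ordering of a factored MDP, $\kappa$ is at most the largest in-degree of a chance node. Exponentiation then saves at most that many variables per cluster.

In this case the cut also implies the usual linear constraints. For a cluster $C$ containing $X$ and its parents,

$$\mathbb E_b[\log P_X]+H_b(X\mid C_{\prec X})=-\mathbb E_b\,\mathrm{KL}\big(b(X\mid C_{\prec X})\,\|\,P_X\big)\le0.$$

Thus $h_\prec(b)\ge0$ forces $b(X\mid C_{\prec X})=P_X$. These are constraints of the kind obtained in the risk-neutral limit by Lázaro-Gredilla et al. (2024).

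## Separation under Partial Observability

An observation must precede its hidden causes in a temporal ordering, which can make $\kappa$ large. We show that the resulting advantage is real, and that low-degree polynomials cannot replace the exponential.

**Definition 4 (Translation Bound).** *Let $\varphi$ be nonnegative on the range of $U$. Write $P\cdot\varphi(U)=\sum_{\mathbf W}\prod_\alpha f_\alpha$ with nonnegative functions $f_\alpha$ and auxiliary variables $\mathbf W$. A* translation bound *for $\varphi$ is 2 raised to the power (2), applied to this product along a temporal ordering in which $\mathbf W$ is unobserved.*

A translation bound is at least the maximum expectation of $\varphi(U)$. If $\varphi$ is convex and increasing, it therefore bounds $\varphi(\mathrm{MEU})$. Affine $\varphi$ gives translations without exponentiation.

**Theorem 3.** *For every integer $K\ge2$ there is $\gamma>0$ with the following property. For all large $m$ divisible by 6, there is a two-stage perfect recall ID with $O(Km)$ variables, domains of size at most 3, scopes of size at most 4, and $\max U=Km$, such that:*

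1. *$\mathrm{MEU}=m$.*
2. *$\mathrm{EXP}_4(\prec)\le m+Km2^{-m}$ for a temporal ordering $\prec$.*
3. *$\mathrm{LOC}_r=Km$ for every $r\le\gamma m$.*
4. *If $\varphi$ is a polynomial of degree at most $\gamma m$, every translation bound for $\varphi$ with clusters of size at most $\gamma m$ is at least $2^{m/4}\varphi(Km)$.*

The bounds in items 3 and 4 cannot even exclude that the DM always collects the largest possible utility. We next construct the IDs and prove one lemma for each item.

### Sensing Diagrams

We use the following theorem of Gallager (1963). For each $k\ge4$ there is $\delta_k>0$ such that, for all large $N$ divisible by $k$, some binary $(3N/k)\times N$ matrix has three ones per column, $k$ ones per row, and every set of at most $\delta_kN$ columns linearly independent over $\mathbb F_2$.

Put $n=Km$, $\delta=\min(\delta_6,\delta_{3K})$, and $q=\lfloor\delta m\rfloor$, so that $q\ge\delta m/2$ for large $m$. We define three $m\times n$ matrices over $\mathbb F_2$.

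- $A$ is a Gallager matrix with $k=3K$. Any $q$ of its columns are independent.
- $B$ is obtained from an $(m/2)\times m$ Gallager matrix by keeping a basis of its rows, transposing, and appending zero columns. Its nonzero columns are the first $m'$, and they are independent. Any $q$ of its rows are independent, so $q\le m'\le m/2$.
- $I$ is the $m\times m$ identity followed by zero columns.

Let $N_j$ be the union of the supports of row $j$ in these matrices, so $|N_j|\le3K+4$. Fix $\gamma>0$ with

$$(3K+4)\gamma\le\delta/2,\qquad\gamma\log(8eK/\delta)\le1/4.\tag{4}$$

**Definition 5 (Sensing Diagram).** *The bits $Z_1,\dots,Z_n$ are hidden, independent, and uniform.*

*In the first stage, the DM observes nothing and sets binary switches $M_{jk}$ for $j\le m$ and $k\in N_j$. The other entries of the matrix $M$ are zero. Sensor $j$ computes $\sum_{k\in N_j}M_{jk}Z_k$ over $\mathbb F_2$ through a chain of hidden running sums $Y$, each adding one term. Its reading $X_j$ copies the last running sum.*

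*In the second stage, the DM sees $M$ and $X=MZ$ and chooses guesses $G_k\in\{0,1,*\}$ for $k\le n$. The utility $U_k$ is $1$ if $G_k=Z_k$, is $0$ if $G_k=*$, and is $-m$ otherwise.*

**Lemma 2 (Exact Value).** *$\mathrm{MEU}=m$.*

*Proof.* A strategy fixes $M$. Given $X$, the bit $Z_k$ is determined if the $k$th unit vector lies in the row space of $M$, and is uniform otherwise. At most $m$ bits are determined, and guessing a uniform bit has nonpositive expected utility. Taking $M=I$ attains $m$. □

**Lemma 3 (Exponentiated Value).** *$\mathrm{EXP}_4(\prec)\le m+n2^{-m}$ for the ordering $M\prec X\prec G\prec Z\prec Y$, with each chain of running sums in its natural order.*

*Proof.* Take $\tau=1$ and no cost shifts. We use three kinds of clusters.

The cluster $\{G_k,Z_k\}$ receives $U_k$, the prior of $Z_k$, and the full weight of $Z_k$. Its powered sum is

$$\max_{G_k}\sum_{Z_k}\tfrac12\,2^{U_k}=1+2^{-m-1}.$$

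The cluster formed by a running sum and its parents receives that variable's probability function and full weight. The running sum is eliminated first, so the powered sum is 1.

The cluster formed by $X_j$ and its parent $Y$ receives $P_{X_j}$ and the full weight of $X_j$. Its powered sum is $\sum_{X_j}\max_Y\mathbb 1[X_j=Y]=2$.

The total is $m+n\log(1+2^{-m-1})\le m+n2^{-m}$. □

This calculation is the same for every fixed $M$. After multiplying the utilities by $\ln2$, it is thus an instance of the bound of Lee, Marinescu, and Dechter (2021) for the second-stage submodel.

### Lower Bounds for Other Schemes

**Lemma 4 (Local Clairvoyance).** *$\mathrm{LOC}_r=n$ for $r\le\gamma m$.*

*Proof.* Let $\mu^*$ be the distribution in which $M=A$, all chance variables follow their probability functions, and $G=Z$. Under $\mu^*$, we have $U=n$.

Fix a set $F$ of at most $r$ variables. Call a sensor *touched* if $F$ contains its reading, one of its running sums, or one of its switches. Put

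$$T=\{k:Z_k\in F\text{ or }G_k\in F\}\cup\bigcup_{j\text{ touched}}N_j.$$

By (4), $|T|\le(3K+4)r\le q$.

Consider the strategy that sets $M$ to $A$ with all columns outside $T$ replaced by zero. The columns indexed by $T$ are independent, so the readings determine $Z_k$ for all $k\in T$. The strategy guesses these bits correctly and abstains elsewhere.

Every touched sensor has the same switches as under $\mu^*$. Hence, for each value of $Z$, every variable in $F$ takes the same value under this strategy as under $\mu^*$. So $\mu^*$ is $r$-locally attainable. □

A DM who sees $Z$ can realize $\mu^*$. Hence the perfect information relaxation also has value at least $n$ under any penalty $\sum_\alpha g_\alpha$ with terms as in Proposition 1, even when it is solved exactly.

**Lemma 5 (Polynomial Translations).** *Item 4 of Theorem 3 holds.*

*Proof.* Let $\beta$ be the translation bound. We first show that

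$$\beta\ge2^{m/2}\varphi(u)\qquad\text{for }u=0,1,\dots,q.\tag{5}$$

Assume $\varphi(u)>0$, since otherwise there is nothing to prove. With $M=B$, the readings determine $Z_1,\dots,Z_{m'}$. The strategy that guesses the first $u$ bits and abstains elsewhere earns exactly $u$.

Extend its distribution to $\mathbf W$ with conditional probabilities proportional to $f=\prod_\alpha f_\alpha$. The resulting distribution $\nu$ equals $f/\varphi(u)$ on its support, so

$$\mathbb E_\nu[\log f]+H(\nu)=\log\varphi(u).$$

Substitute the marginals of $\nu$ into (1) for each cluster. The cost shifts cancel, giving

$$\log\beta\ge\mathbb E_\nu[\log f]+\sum_{V\text{ summed}}\ \sum_{C\ni V}w_V^CH_\nu(V\mid C_{\prec V}).$$

Compare the last sum with the chain rule for $H(\nu)$. Decisions contribute zero to both. Each hidden or auxiliary variable contributes at least its chain rule term.

A reading is preceded only by the constant switches and by other readings. Any $q$ readings are independent and uniform, and clusters have at most $q$ members. The readings therefore contribute $m$ to the sum, whereas their chain rule terms total $m'\le m/2$. The sum is thus at least $H(\nu)+m/2$, which proves (5).

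Now put $d=\lfloor\gamma m\rfloor$ and $\ell=\lfloor q/d\rfloor$, so that $q/2\le\ell d\le q$. Let $\Phi$ be the maximum of $\varphi$ on $\{0,\ell,\dots,d\ell\}$. Lagrange interpolation at these points gives

$$\varphi(n)\le\Phi\sum_{j=0}^d\frac{n^d}{\ell^d\,j!\,(d-j)!}=\Phi\,\frac{(2n/\ell)^d}{d!}\le\Phi\Big(\frac{4en}{q}\Big)^d\le2^{m/4}\Phi.$$

The last two steps use $d!\ge(d/e)^d$ and (4). By (5), $\beta\ge2^{m/2}\Phi\ge2^{m/4}\varphi(n)$. □

This proves Theorem 3. For the ordering of Lemma 3, we have $P=P(X\mid M)\,P(Z,Y\mid X,M)$, so its reversal degree is finite and $O(Km)$. Consequently, $\kappa$ cannot be replaced by $o(\kappa)$ in Theorem 2.

## Bounds from Several Orderings

Theorem 2 limits only constrained orderings, while Lemma 1 holds for all orderings. For a set $\Pi$ of orderings, we therefore define

$$\mathrm{EXP}(\mathcal C,\Pi)=\max\{\mathbb E_b[U]:b\in\mathbb L,\ h_\prec(b)\ge0\text{ for all }{\prec}\in\Pi\}.\tag{6}$$

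This convex program bounds the MEU of any ID, and it is at least as tight as the optimized exponentiated bound for each member of $\Pi$. We prove a guarantee for diagrams whose entire value comes from reacting to observations.

### Fair Diagrams

**Definition 6 (Fair Diagram).** *A perfect recall ID is* $(a,t)$-fair *if:*

1. *all variables take values $\pm1$, and the chance variables are uniform and have no parents;*
2. *each utility function has at most $a$ variables, and each chance variable occurs in at most $t$ utility functions;*
3. *every fixed assignment to the decisions has expected utility zero.*

The horizon, the width, the magnitudes of the utilities, and the number of utilities per decision are unrestricted.

Fix a temporal ordering and expand $U=\sum_Sc_S\chi_S$, where $\chi_S=\prod_{V\in S}V$. Sums over $S$ range over the nonzero coefficients. Each such $S$ lies in a utility scope and, by condition 3, contains a chance variable. Let $X_S$ be its last chance variable, and let $S^+$ be the set of its decisions that come after $X_S$. Define

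$$\sigma_D=\Big(\sum_{S:\,D\in S^+}c_S^2\Big)^{1/2},\qquad\sigma=\sum_{D\in\mathbf D}\sigma_D,\qquad R=\sqrt{t2^a}.$$

For $s>0$, let $J_s=\{D:\sigma_D\ge s\}$, and let $\prec_s$ be the temporal ordering with $J_s$ moved to the front. The set $\Pi=\{\prec_s:s>0\}$ has at most $|\mathbf D|+1$ members. Let $\mathcal C$ consist of the utility scopes and the singletons.

**Theorem 4.** *For every $(a,t)$-fair ID,*

$$\frac{\sigma}{8a^4e^{2a}R}\le\mathrm{MEU}\le\mathrm{EXP}(\mathcal C,\Pi)\le R\sigma.$$

*In particular, the polynomial-size program (6) is within a factor $8a^4\,15^a\,t$ of the MEU.*

For a single stage with an independent sign on each edge of a uniform hypergraph, an estimate of this form is due to Astashkin and Lykov (2024). Theorem 4 allows arbitrarily interleaved observations and decisions, and shows that a relaxation over the input scopes certifies the estimate. Its upper bound is related to chaining of mutual information (Asadi, Abbe, and Verdú 2018). Its lower bound adapts the perturbed random assignment of Barak et al. (2015).

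**Lemma 6 (Upper Bound).** *Every $b$ feasible in (6) satisfies $|\mathbb E_b[U]|\le R\sigma$.*

*Proof.* For a chance variable $X$, put

$$L_X(s)=1-\min_{C\ni X}H_b(X\mid C_{\prec_sX})\ge0.$$

Decisions outside $J_s$ are informed in $\prec_s$, and each decision has entropy at most 1. The cut of $\prec_s$ therefore gives $\sum_XL_X(s)\le|J_s|$. Integrating over $s$ yields

$$\sum_X\int_0^\infty L_X(s)\,ds\le\sigma.\tag{7}$$

Let $\beta_S=\mathbb E_b[\chi_S]$. If $S^+\subseteq J_s$, all other members of $S$ precede $X_S$ in $\prec_s$. Using a cluster that contains $S$, and then Pinsker's inequality, we get

$$L_{X_S}(s)\ge1-H_b(X_S\mid S\setminus\{X_S\})\ge1-H_b(\chi_S)\ge\beta_S^2/2.\tag{8}$$

If $S^+=\emptyset$, choose $s$ so large that $J_s=\emptyset$. Then $L_{X_S}(s)=0$, so $\beta_S=0$ and we can discard $S$.

For every other $S$, put $\rho_S=\min_{D\in S^+}\sigma_D>0$. Inequality (8) holds for all $s\le\rho_S$. Each chance variable equals $X_S$ for at most $t2^{a-1}$ sets $S$, so (7) gives

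$$\sum_S\rho_S\beta_S^2\le t2^a\sigma.$$

Charging each $S$ to a decision that attains $\rho_S$ gives

$$\sum_S\frac{c_S^2}{\rho_S}\le\sum_{D:\,\sigma_D>0}\frac{\sigma_D^2}{\sigma_D}=\sigma.$$

The Cauchy–Schwarz inequality now gives $|\sum_Sc_S\beta_S|\le R\sigma$. □

**Lemma 7 (Matching Strategy).** *An explicit randomized strategy has expected utility at least $\sigma/(8a^4e^{2a}R)$.*

*Proof.* Draw tentative decisions $z\in\{\pm1\}^{\mathbf D}$ uniformly in advance, and let $x$ denote the chance variables. Put

$$\Gamma_D=\sum_{S:\,D\in S^+}c_S\,\chi_{S\setminus\{D\}}(x,z),\qquad y_D=\operatorname{sign}(\Gamma_D),$$

with $\operatorname{sign}(0)=1$. Decision $D$ observes every chance variable in $\Gamma_D$. Independently for each $D$, play $y_D$ with probability $\eta$ and $z_D$ otherwise. The resulting distribution is attainable.

By multilinearity, its expected utility is

$$p(\eta)=\mathbb E\big[U(x,z+\eta(y-z))\big].$$

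This is a polynomial of degree at most $a$, with $p(0)=0$ and

$$p'(0)=\sum_D\sum_{S\ni D}c_S\,\mathbb E\big[(y_D-z_D)\chi_{S\setminus\{D\}}(x,z)\big].$$

The terms involving $z_D$ vanish because $\mathbb E[\chi_S(x,z)]=0$. If $D\notin S^+$, then $X_S$ comes after $D$. In that case $y_D$ does not depend on $X_S$, and the term involving $y_D$ vanishes too. Hence $p'(0)=\sum_D\mathbb E|\Gamma_D|$.

A polynomial $\Gamma$ of degree at most $a$ in independent uniform signs satisfies $\|\Gamma\|_2\le e^a\|\Gamma\|_1$ (O'Donnell 2014, Theorem 9.22). Since $\|\Gamma_D\|_2=\sigma_D$, we obtain $p'(0)\ge e^{-a}\sigma$.

Lemmas 1 and 6 give $|p|\le R\sigma$ on $[0,1]$. Markov's inequality for polynomials of degree at most $a$ states that $\|p'\|_\infty\le2a^2\|p\|_\infty$ on this interval. Applying it twice gives $|p''|\le4a^4R\sigma$, so

$$p(\eta)\ge\eta e^{-a}\sigma-2a^4R\sigma\eta^2.$$

Take $\eta=e^{-a}/(4a^4R)$. □

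Lemmas 1, 6, and 7 prove Theorem 4, since $2e^2<15$.

**Example 1.** *Let $U=D_0\sum_{k=1}^nX_kD_k$. In the temporal ordering $D_1,X_1,\dots,D_n,X_n,D_0$, we have $\sigma=\sqrt n$, and the MEU is $\Theta(\sqrt n)$. If each $D_k$ is instead taken just after $X_k$, then $\sigma=n+\sqrt n$ and the MEU is $n$. The two diagrams have the same clusters, and the cuts distinguish them.*

### Limits of Other Bounds

**Proposition 2.** *For every integer $K\ge2$ and all large $m$ divisible by 3, there is a $(4,1)$-fair ID with $(K+1)m$ variables such that*

$$\mathrm{EXP}(\mathcal C,\Pi)\le7m\sqrt K,\qquad\mathrm{LOC}_i=\mathrm{EXP}_i(\prec)=Km$$

*for every constrained ordering $\prec$ and all $4\le i\le\delta_{3K}Km$.*

*Proof.* Take the $m\times n$ Gallager matrix $A$ with $n=Km$. Let

$$U=\sum_{k=1}^nX_k\prod_{j:\,A_{jk}=1}D_j,$$

with all chance variables observed before all decisions. Here $R=4$ and $\sigma=m\sqrt{3K}$, so Lemma 6 gives the first claim.

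Let $\mu$ draw the decisions uniformly and set $X_k=\prod_{j:A_{jk}=1}D_j$. Then $U=n=\max U$. Any $i$ columns of $A$ are independent, so any $i$ chance variables are independent and uniform under $\mu$.

For a set $F$ of at most $i$ variables, the DM can therefore reproduce the marginal of $\mu$ on $F$ by sampling the decisions from $\mu(\mathbf D\mid\mathbf X\cap F)$. Thus $\mathrm{LOC}_i=n$. Every ordering has reversal degree zero, so Theorem 2 gives $\mathrm{EXP}_i(\prec)\ge n$. Theorem 1 gives the reverse inequality, since each of the $n$ utilities is at most 1. □

The factor in Theorem 4 must be exponential in $a$ for any polynomial-time method, unless P = NP.

**Proposition 3.** *For large constant $a$, approximating the MEU of $(a,1)$-fair IDs within a factor $2^{a-O(\sqrt a)}$ is NP-hard.*

*Proof.* Approximating the maximum number of simultaneously satisfiable Boolean constraints of arity $k$ within $2^{k-O(\sqrt k)}$ is NP-hard (Samorodnitsky and Trevisan 2000). Make the variables of such an instance first-stage decisions. For each constraint with indicator $f_e$, add a uniform sign $X_e$, a second-stage decision $G_e$ that observes all signs, and the utility $X_eG_ef_e$. This ID is $(k+2,1)$-fair. Playing $G_e=X_e$ is optimal, so the MEU equals the optimum of the instance. □

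## Conclusion

Exponentiating the utilities adds one inequality that compares local entropies with the entropy of the whole model. Local constraints imply it when the elimination order follows the causal order. Otherwise it can certify, with tables of constant size, values for which local linear bounds and polynomial translations need exponentially large tables. Cuts from unconstrained orderings extend this advantage to fully observed problems and give a constant-factor bound for fair diagrams.

Our results are worst-case statements, and we have not tested the new cuts on benchmarks. The lower bounds apply to the classes in Proposition 1 and Definition 4; we do not claim that these include every existing scheme, in particular the valuation-based mini-bucket recursion of Lee et al. (2019). Choosing good orderings for general IDs, and extending Theorem 4 to dependent chance variables, remain open.
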